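# More Implied Literals Can Hurt: The Finite Levels of ROBDD-*i* Are Pairwise Incomparable

Claude

*Autonomous unpublished manuscript*

**Abstract**: ROBDD-$i$ is the canonical language in which each node of a decision diagram stores its first $i$ implied literals. Level $0$ is ROBDD, and level $\infty$ is the most succinct. We ask whether succinctness grows steadily between them, and show that it does not. For every fixed finite set $J$ of non-negative integers there are formulas over $n$ variables with two properties. Under one variable order, their ROBDDs-$i$ have polynomial size for all $i\notin J$. Under every variable order, their ROBDDs-$j$ have size $2^{\Omega(n/\log n)}$ for all $j\in J$. Hence the finite levels are pairwise incomparable, and ROBDD-$j$ does not support polytime conditioning when $0<j<\infty$. The exponent is optimal when $0\notin J$: every formula with a polynomial-size ROBDD has an order under which all of its ROBDDs-$i$ have size $2^{O(n/\log n)}$. Under a prescribed order, the blow-up can reach $2^{\Omega(n)}$.

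## 1 Introduction

Knowledge compilation pays once for translating a knowledge base into a language in which later queries are cheap. Such languages are compared by their succinctness and by the operations they support in polytime [1]. Canonical languages are especially convenient, since equivalent formulas receive the same representation. The standard example is the reduced ordered binary decision diagram (ROBDD) [2].

Lai, Liu and Wang [3, 4] extended ROBDD by letting a node store literals that its formula implies. Storing the first $i$ of them gives a canonical language ROBDD-$i$ for each $0\le i\le\infty$. For a common variable order, they proved that ROBDD-$\infty$ is the most succinct of these languages, and that a lower level cannot polynomially simulate a higher one. They also gave an example in which reduction enlarges a diagram at a finite level from five nodes to seven. Later, Lai, Liu and Yin [5] introduced another canonical hierarchy, which bounds the number of variables in the factors of a conjunctive decomposition. Its levels $0$ and $1$ are ROBDD and ROBDD-$\infty$, its succinctness increases with the level, and all its levels support conditioning.

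These results suggest that the parameter of ROBDD-$i$ also moves steadily from less succinct to more succinct. To our knowledge, it has not been asked whether a higher finite level can simulate a lower one, or even whether ROBDD-1 can simulate ROBDD. We answer this question as follows.

1. Any finite set $J$ of finite levels can be exactly the set of levels at which a family of formulas is hard. The levels in $J$ need $2^{\Omega(n/\log n)}$ nodes under every order, while all other levels have polynomial size under one common order (Proposition 3). For example, ROBDD-2 can be huge when ROBDD, ROBDD-1 and ROBDD-3 are all small.

2. For $0<j<\infty$, ROBDD-$j$ does not support conditioning, bounded conjunction or negation in polytime, even if the result may use a new order (Proposition 9).

3. Reordering always limits the loss relative to ROBDD. A polynomial-size ROBDD yields an order under which every level has size $2^{O(n/\log n)}$ (Proposition 10), which matches the lower bound. Without reordering, the size can be $2^{\Omega(n)}$ (Proposition 2).

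The closest earlier phenomenon is due to Van den Broeck and Darwiche [6]. They showed that, for a fixed vtree, making a sentential decision diagram canonical or conditioning a canonical one can increase its size exponentially. Their blow-up comes from merging elements of a partition. Ours comes from implied literals that wait to be stored.

## 2 ROBDD-*i* and Its Runs

We identify equivalent formulas. Logarithms have base two, and $|x|$ is the number of ones in $x$. Literals are ordered as their variables are. Conditioning $\varphi$ on a term or partial assignment $T$ is written $\varphi\mid T$.

**Definition 1.** Fix a variable order and $0\le i\le\infty$. For a satisfiable formula $\varphi$, let $L_i(\varphi)$ consist of the first $i$ literals implied by $\varphi$, or all of them if there are fewer. Put $\varphi^{(i)}=\varphi\mid L_i(\varphi)$.

The root of the *ROBDD-$i$* of $\varphi$ is labeled by $L_i(\varphi)$. If $\varphi^{(i)}$ is *true*, the root is terminal. Otherwise it tests the first variable $x$ on which $\varphi^{(i)}$ depends, and its children are the roots for $\varphi^{(i)}\mid\neg x$ and $\varphi^{(i)}\mid x$. The formula *false* has its own terminal node, and equivalent formulas share a node. The *size* is the number of nodes.

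This is the diagram constructed in Proposition 2 of [3]. It is convenient to follow its paths one variable at a time. *Cut $\tau$* divides the order into the first $\tau$ variables, which are *read*, and the remaining *unread* ones. A *subfunction* at this cut is a formula $\varphi\mid\alpha$, where $\alpha$ assigns the read variables.

**Definition 2.** Let $\varphi\mid\alpha$ be a satisfiable subfunction at cut $\tau$. The *run* on $\alpha$ begins with step $0$, which *stores* $L_i(\varphi)$ and sets $h_0=\varphi^{(i)}$. For $1\le t\le\tau$, let $\ell$ be the literal of $\alpha$ on the $t$-th variable.

- If $h_{t-1}$ does not depend on this variable, then $h_t=h_{t-1}$.
- Otherwise step $t$ is *active*. It stores $L_i(h_{t-1}\mid\ell)$ and sets $h_t=(h_{t-1}\mid\ell)^{(i)}$.

We call $h_\tau$ a *state* at cut $\tau$, and the literals it implies *pending*. A variable is stored if a literal on it is stored.

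Let $\alpha_t$ be the restriction of $\alpha$ to the first $t$ variables. By induction, $h_t$ depends on no read or stored variable, and

$$\varphi\mid\alpha_t\ \Leftrightarrow\ h_t\wedge\bigwedge\{\text{stored literals on unread variables}\}. \tag{1}$$

We use three consequences of (1) throughout.

- A state is determined by the subfunction and the set of stored unread variables.
- A step is active exactly when the previous subfunction depends on its variable and that variable is not stored. In particular, a step that makes a new literal implied is active.
- An active step stores the first $i$ literals that the new subfunction implies and that are not yet stored, or all of them if there are fewer.

**Proposition 1.** If a satisfiable formula has $H$ distinct states over all cuts, its ROBDD-$i$ has between $H$ and $2H+1$ nodes.

**Proof.** The states are exactly the formulas $\psi^{(i)}$, where $\psi\ne\mathit{false}$ is represented by a node. Each state determines at most two children, and every node except the root is a child. ■

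A run therefore behaves like a priority queue from which at most $i$ literals leave per step. What remains in the queue can reveal the history of the run.

**Proposition 2.** For each fixed $0<j<\infty$, there are formulas over $n$ variables and an order under which the ROBDD has size $O(n^2)$ and the ROBDD-$j$ has size $2^{\Omega(n)}$.

**Proof.** Take

$$\varphi=\bigwedge_{l\le 2j|x|}y_l,\qquad x_1<\dots<x_{2m}<y_{4jm}<\dots<y_1 .$$

While $x$ is being read, a subfunction is determined by the cut and the number of ones. Afterwards it is *false* or a conjunction of an initial segment of $y_1,y_2,\dots$. This gives the bound on the ROBDD.

For $T\subseteq\{1,\dots,m\}$, assign $x$ as follows. Start with $m-|T|$ zeros. Then, for $l=1,\dots,m$, append $10$ if $l\in T$, and append $1$ otherwise.

All these steps are active, and the initial zeros store nothing. The $l$-th one makes a group of $2j$ literals implied, and this group precedes all earlier groups. Half of it is stored at once. The other half is stored exactly when $l\in T$. So the $2^m$ sets $T$ give different states. ■

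## 3 On the Succinctness of ROBDD-*i*

The example above becomes easy if the order of the $y$-variables is reversed. In this section we remove the dependence on the order and also choose the hard levels freely.

**Proposition 3.** Let $J$ be a finite set of non-negative integers. There is a constant $c$ such that, for all sufficiently large $n$, some formula $\varphi_n$ over $n$ variables has the following properties.

(a) Under one order, its ROBDD-$i$ has at most $n^c$ nodes for every $i\notin J$, including $i=\infty$.

(b) Under every order, its ROBDD-$j$ has $2^{\Omega(n/\log n)}$ nodes for every $j\in J$.

The constants depend only on $J$.

The formula has logarithmically many blocks of variables. Any order disturbs each block at some scale, and two blocks must have the same scale. We use the disorder in the earlier block to make many choices available, and the limited disorder in the later block to record them.

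Put $a=\max(J\cup\{1\})$, and let $\delta$ be the largest power of two not exceeding $2^{-16}a^{-2}$. For a sufficiently large power of two $N$, put

$$m=\delta N,\qquad d=\log N+1,\qquad u=5d .$$

Let $D$ be the least power of two with $D\ge(u+1)/\delta$. Then $D=O(\log N)$, $D$ divides $N$, and $D\ge 8(u+1)$.

### 3.1 A Pointer That Stays Undecided

Let $X=(x_1,\dots,x_N)$. Let $\mathbb F$ be the field with $2N$ elements, and choose distinct $\xi_1,\dots,\xi_N\in\mathbb F$. Define the lines $H_k=\{(b,\xi_kb):b\in\mathbb F\}$. We also regard $\mathbb F^2$ as a space of dimension $2d$ over $\mathrm{GF}(2)$.

For a sequence $v=(v_1,\dots,v_N)$ of vectors in $\mathbb F^2$, put

$$z_k(x)=\sum_{l\le\min(k+D,N)}x_lv_l .$$

Call $k$ a *hit* if $x_k=1$ and $z_k(x)\in H_k$. Let $\mathrm{ptr}_v(x)$ be the largest hit, or $0$ if there is none.

**Definition 3.** At a cut of an order of $X$, an index $k$ is *open* if at least $u+1$ unread variables have indices at most $k+D$. Otherwise it is *closed*.

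The sequence $v$ *suits* the order if the following holds at every cut and for every assignment to the read variables. Whenever $k$ is open and $x_k$ is not assigned $0$, some completion has $\mathrm{ptr}_v(x)=k$.

**Proposition 4.** There is a set $V$ of at most $N^2$ sequences such that all of them suit the order $x_1<\dots<x_N$, and every order of $X$ is suited by one of them.

**Proof.** Consider the following condition on $v$. At each cut with more than $u$ unread variables, any $u$ of the $u+1$ unread variables of smallest index have vectors that span $\mathbb F^2$ over $\mathrm{GF}(2)$.

We first show that the condition implies that $v$ suits the order. Let $k$ be open, with $x_k$ not assigned $0$. There is a spanning set $U$ of unread variables, all different from $x_k$, with indices at most $k+D$. Give $x_k$ the value $1$, and give the other unread variables outside $U$ the value $0$.

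As the assignment to $U$ varies, $z_k$ takes every value, while $z_{k'}-z_k$ is constant for each $k'>k$. A translate of $H_{k'}$ meets $H_k$ in one point. Since $|H_k|>N$, we can choose $z_k\in H_k$ so that $z_{k'}\notin H_{k'}$ for all $k'>k$. The pointer is then $k$.

Next, $u$ uniformly random vectors fail to span with probability at most $2^{2d-u}$. For a given order, a random $v$ thus violates the condition with probability at most $N(u+1)2^{2d-u}\le1/4$.

Draw $N^2$ independent sequences, and keep those that suit the index order. The probability that some order is suited by none of the kept sequences is at most $N!\,2^{-N^2}<1$. ■

The last step is the familiar sampling argument for reducing randomness, as in [7].

### 3.2 The Formulas

Put $K=2a\log N$. In their *natural order*, the variables form

- a *selector* $S$, consisting of $4\log N$ blocks of $N$ variables;
- a spare block $B_0$ of $3N$ variables;
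- blocks $B_1,\dots,B_K$ of $N$ variables each.

Within a block, variables are indexed from $1$ in natural order. A selector block encodes the bit $1$ if more than half its variables are $1$, and encodes $0$ otherwise. The resulting string selects one of the components below, and $\varphi$ takes the value of that component. Unused strings select *true*.

**Order components.** For $1\le p\le K$, let $c_p$ be the number of ones in $S,B_0,\dots,B_{p-1}$. The component $O_p$ is true if $c_p$ is odd. Otherwise it equals the variable of $B_p$ with index $1+(c_p/2\bmod N)$. This is a variant of the storage access function; see [8].

**The equality component.** This is present only if $0\in J$. It states that $B_1$ and $B_2$ agree position by position, as in the motivating example of [3].

**Queue components.** There is one for every choice of

$$j\in J\setminus\{0\},\quad p\ge1,\quad p+2a\le p'\le K,\quad 1\le\rho\le17N,\quad \kappa\in\{0,1\},\quad v\in V .$$

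Write $X=B_p$ and $Y=B_{p'}$. Let $P$ list the $jN$ variables of the $j$ blocks following $X$. Let $P'$ list the $(j-1)N$ variables of the next $j-1$ blocks. We call these the *padding* variables.

An index $k$ of $X$ is a *data index* if $k\equiv\kappa\pmod 2$ and $1\le\rho-16k\le N$. In that case $y(k)$ denotes the variable of $Y$ with index $\rho-16k$. For a given value $x$ of $X$, the component $M$ requires the following variables to be $1$:

- the first $j|x|$ variables of $P$;
- the first $(j-1)(N-|x|)$ variables of $P'$;
- $y(k)$ for every data index $k\ne\mathrm{ptr}_v(x)$.

There are $O(N^3\log^2N)\le N^4$ components, so the selector is long enough. There are $\Theta(N\log N)$ variables. For general $n$, take the largest $N$ that fits and add irrelevant variables. Then $N=\Theta(n/\log n)$.

Suppose a partial assignment gives only the value $1$ to variables of $P$, $P'$ and $Y$, and gives $n_1$ ones and $n_0$ zeros to $X$. The literals then implied by $M$ are exactly the unassigned variables among

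$$\begin{gathered}\text{the first } jn_1 \text{ variables of } P,\qquad \text{the first } (j-1)n_0 \text{ variables of } P',\\ \text{the } y(k) \text{ for which no completion has pointer } k .\end{gathered} \tag{2}$$

In particular, $x_k=0$ makes $y(k)$ implied. If $v$ suits the order, $k$ is open and $x_k$ is not assigned $0$, then $y(k)$ is not implied.

### 3.3 The Levels Outside *J*

**Proposition 5.** Under the natural order, $\varphi$ has $N^{O(1)}$ states at every level $i\notin J$, uniformly in $i$.

**Proof.** Every assignment to $S$ leaves a satisfiable formula with no implied literal. For $O_p$ this holds because $B_0$ is unassigned. For a queue component it follows from (2), since all indices are initially open. For the other components it is immediate.

Hence nothing is stored while $S$ is read. A state in this part is determined by the cut, the selector bits so far, and the numbers of ones in the current block and in total. There are polynomially many possibilities, so it remains to treat each component separately.

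An order component has polynomially many subfunctions. Each satisfiable one either implies no literal or is a single literal. So it has polynomially many states.

If the equality component is present, then $i\ge1$. Each step in $B_1$ makes exactly one new literal implied, and that literal is stored at once. There is one state per cut.

Now consider a queue component $M$ with parameter $j$, so that $i\ne j$. Once $X$ has been read, every state is a term and has only one successor at the next cut. It therefore suffices to count states while $X$ is read. In the rest of this proof, cuts are numbered within $X$.

The subfunction at cut $\tau$ is determined by the number of ones, the sum $\sum_{l\le\tau}x_lv_l$, the last $D$ bits, and the largest hit not exceeding $\tau-D$. As $D=O(\log N)$, there are polynomially many subfunctions. Every step in $X$ is active, because the value $1$ would make new variables of $P$ implied.

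(1) $i<j$. Each step makes at least $j-1\ge i$ new padding variables implied, and these precede $Y$. So only padding variables are stored. The stored variables form initial segments of $P$ and $P'$. The subfunction and the lengths of these two segments determine the state.

(2) $i>j$. Suppose that nothing is pending at cut $\tau'$, and something is pending at each cut $\tau'+1,\dots,\tau$. Put $b=\tau-\tau'$. These $b$ steps store at least $(j+1)b$ literals, all of which became implied after cut $\tau'$. At most $jb$ of them are padding literals.

We bound the number of $y(k)$ that become implied during these steps. Among the indices $k\le\tau'-D$, only the largest hit can still be the pointer at cut $\tau'$. Every index $k>\tau+u$ is open and unread at cut $\tau$, so its $y(k)$ is not implied. The remaining $b+D+u$ indices are consecutive, and data indices have one parity. Therefore

$$(j+1)b\le jb+\tfrac12(b+D+u)+2,$$

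which gives $b\le D+u+4\le2D$.

Nothing is pending at cut $0$, and a state with nothing pending is determined by its subfunction. Thus every state is determined by an earlier cut, a subfunction at that cut, and at most $2D$ further bits. The number of such choices is polynomial. ■

### 3.4 The Levels in *J*

Fix an arbitrary variable order. From now on, "precedes" refers to this order. The *head* of $B_p$ consists of its first $m$ variables. Call the order *tidy* if, for each $p\ge1$, fewer than $m$ variables of $S,B_0,\dots,B_{p-1}$ are unread at the cut just after the head of $B_p$.

**Proposition 6.** If the order is not tidy, then $\varphi$ has at least $2^{\delta^2N/2}$ states at every level.

**Proof.** Take a cut and a block $B_p$ that violate tidiness. Let $U$ be a set of $m$ unread variables from $S,B_0,\dots,B_{p-1}$. By averaging, some cyclic interval of $m/2$ indices of $B_p$ contains a set $R$ of at least $\delta m/2$ head variables. Let $e$ be the first index of this interval.

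Fix all variables outside $U\cup R$. In each selector block, give them the bit that selects $O_p$. Since $m<N/2$, this selects $O_p$ whatever the values on $U$ are. Use $B_0\setminus U$ to make the fixed contribution to $c_p$ congruent to $2(e-1)$ modulo $2N$.

The assignments to $U$ can now address every variable of $R$. So the $2^{|R|}$ assignments to $R$ leave distinct formulas over $U$. Each is satisfiable and implies no literal, since any one literal on $U$ is compatible with an odd value of $c_p$.

Let $\alpha$ be one of the resulting assignments to the read variables, and let $\beta$ be the fixed assignment to the unread variables outside $U$. By the previous paragraph, every literal implied by $\varphi\mid\alpha$ belongs to $\beta$. By (1), the state $h$ satisfies $h\mid\beta=(\varphi\mid\alpha)\mid\beta$. The $2^{|R|}$ states are therefore distinct. ■

To measure finer disorder, we use a variant of the inversion table of a permutation [9]. The *lead* of the variable with index $k$ in a block is the number of variables of that block which come after it and have indices at most $k+D$. Three facts follow from this definition.

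- **(L1)** The index $k$ is open just after its variable is read if and only if the lead exceeds $u$.
- **(L2)** If a variable precedes one of smaller index in the same block, it has the larger lead. Indeed, it counts that variable and everything that variable counts.
- **(L3)** For an integer $b\le D$, at most $bN/D$ variables of a block have lead less than $b$. Indeed, in an interval of $D$ indices, only the last $b$ variables to be read can have such a lead.

By (L3), at most $m$ variables of a block have lead at most $u$.

Given $w$, call a variable *low* if its lead is less than $2w$. Call it *steady* if it is low and precedes every low variable of its block whose index exceeds its own by more than $8w$.

**Proposition 7.** There are blocks $X=B_p$ and $Y=B_{p'}$ with $p'\ge p+2a$, and a power of two $w\ge D/4$, such that at least $N/2$ variables of $X$ have lead at least $w$, and at least $N/4$ variables of $Y$ are steady.

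**Proof.** Let $\mu$ be the $(N/2)$-th smallest lead in a block. By (L3), $D/4\le\mu<N$. Define the *scale* of the block as the largest power of two not exceeding $\mu$. There are fewer than $\log N$ possible scales. So two of the blocks $B_{2a},B_{4a},\dots,B_K$ have the same scale $w$. Let $X$ be the one of smaller subscript and $Y$ the other. At least half of $X$ has lead at least $w$, and at least half of $Y$ is low.

For each positive multiple $b<N$ of $8w$, let $y_b$ be the first low variable of $Y$ to be read among those with index greater than $b$, if there is one. Suppose a low variable with index $e$ is not steady. Let $b$ be the least multiple of $8w$ with $b\ge e$. Some low variable with index greater than $e+8w>b$ precedes it, and hence $y_b$ precedes it. It is therefore counted in the lead of $y_b$, which is less than $2w$.

So at most $2w\cdot N/(8w)=N/4$ low variables are not steady. ■

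**Proposition 8.** If the order is tidy, then $\varphi$ has at least $2^{N/600}$ states at each level $j\in J$.

**Proof.** Suppose first that $j=0$. Select the equality component, and consider the cut just after the head of $B_2$. The selector is determined there. At least $N-2m$ positions are read in $B_1$ and unread in $B_2$. Varying them gives $2^{N-2m}$ distinct satisfiable subfunctions, and at level $0$ these are the states.

Now let $j\ge1$. We construct many assignments and show that the state nearly determines which one was used.

*(1) Choice of the component.* Take $X$, $Y$ and $w$ from Proposition 7, and choose $v\in V$ that suits the order on $X$.

At least $N^2/8$ pairs $(k,e)$ are such that $x_k$ has lead at least $w$ and the variable of $Y$ with index $e$ is steady. Each pair determines $\rho=e+16k$ and $\kappa=k\bmod2$. Hence, for some $\rho$ and $\kappa$, at least $N/272$ data indices $k$ have both $x_k$ of lead at least $w$ and $y(k)$ steady. Let $M$ be the queue component with these parameters.

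Let $\tau_0$ be the cut just after the head of $X=B_p$, and let $\tau_1$ be the cut just after the head of $B_{p+1}$. Tidiness forces the heads to be completed in their natural order. Thus $\tau_0<\tau_1$, and only head variables of blocks after $B_p$ are read by cut $\tau_1$. A variable of $X$ is *middle* if it is read between these two cuts. All but at most $2m$ variables of $X$ are middle.

Call a variable of $P$, $P'$ or $Y$ *misplaced* if it belongs to the head of its block, or if it is a padding variable that comes after the whole head of $Y$. There are at most $(2j+1)m$ misplaced variables, and $m$ of them are in $Y$. The variables of $P$, $P'$ and $Y$ that are not misplaced are unread at cut $\tau_1$. Among them, all padding variables precede all variables of $Y$.

*(2) The assignments.* Consider a data index $k$ for which $x_k$ is middle.

- It is *free* if $x_k$ has lead at least $w$, and $y(k)$ is steady and not misplaced.
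- It is *forced* if $x_k$ has lead greater than $u$, and $y(k)$ is not low.

These two cases are disjoint. The number $F$ of free indices satisfies $F\ge N/272-3m\ge N/300$.

Make each selector block constant so as to select $M$. Set $x_k=0$ for forced $k$, and choose $x_k$ arbitrarily for free $k$. Give every other variable the value $1$. This defines $2^F$ models of $\varphi$. We consider the run on each of them up to cut $\tau_1$. From cut $\tau_0$ on, the selector is determined and the subfunctions are those of $M$.

Each step in $X$ *owns* $j$ variables. A step with value $1$ owns the next $j$ variables of $P$. A step with $x_k=0$ owns the next $j-1$ variables of $P'$, together with $y(k)$. Call a variable $y(k)$ *stray* if $x_k=1$ in the model. By (2), every literal implied between the two cuts is stray or is owned by a step up to $\tau_1$.

A step is *regular* if it reads a middle variable and owns no misplaced variable. If $x_k=0$, then $x_k$ has lead greater than $u$, because $w\ge D/4>u$. By (L1), $k$ is open both before and after that step. Hence the $j$ variables owned by a regular step all become implied for the first time at that step. So a regular step stores exactly $j$ literals, and none of them comes after the last variable it owns.

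*(3) Regular steps store at most $4m$ stray variables.* Call a data index $k'$ exceptional if $x_{k'}$ is not middle, or $x_{k'}$ has lead at most $u$, or $y(k')$ is misplaced. There are at most $4m$ exceptional indices.

Suppose a regular step reading $x_k$ stores a stray $y(k')$, where $k'$ is not exceptional. Since $x_{k'}=1$, the index $k'$ is not forced. Thus $y(k')$ is low.

If $x_k=1$, all variables owned by the step are padding variables that precede $y(k')$, which is impossible. So $x_k=0$. The last variable owned by the step is $y(k)$, and hence $y(k')$ precedes $y(k)$. Since $y(k')$ is implied although $x_{k'}$ is not assigned $0$, the index $k'$ is closed just after this step. There are two cases.

- *The index $k$ is forced.* It is open, so $k'<k$. Then $y(k')$ has a larger index in $Y$ than $y(k)$. By (L2), its lead exceeds that of $y(k)$, which is at least $2w$. This contradicts the fact that $y(k')$ is low.
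- *The index $k$ is free.* At least $w$ unread variables of $X$ have indices at most $k+D$. Since $w/2\ge u+1$, every index at least $k-w/2$ is open. Hence $k'<k-w/2$, and the index of $y(k')$ exceeds that of $y(k)$ by more than $8w$. This contradicts the steadiness of $y(k)$.

*(4) The other steps.* A stray $y(k')$ stored by cut $\tau_0$ is implied by the corresponding subfunction of $M$, as we see by fixing the rest of the selector. So $k'$ is closed at that time. At most $m$ variables of $X$ have been read, and therefore $k'\le m$.

Between $\tau_0$ and $\tau_1$, at most $(2j+1)m$ steps in $X$ are not regular, and at most $2jm$ steps read a variable of $P$, $P'$ or $Y$. No step outside $X$, $P$, $P'$ and $Y$ is active. Together with (3), this bounds the number of stored stray variables by

$$m+j(4j+1)m+4m=(4j^2+j+5)m .$$

Suppose $T$ variables of $X$ are read by cut $\tau_1$. Their steps own $jT$ distinct variables. At least $T-(2j+2)m$ of these steps are regular. Each regular step stores $j$ literals, and in total all but $4m$ of these literals are owned. So at most $(2j^2+2j+4)m$ owned variables are never stored.

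*(5) Recovering the free bits.* Let $h$ be the state at cut $\tau_1$. For each free index $k$, guess that $x_k=1$ if $h$ depends on $y(k)$, and guess that $x_k=0$ otherwise.

The guess is right if $x_k=0$ and $y(k)$ is stored. It is also right if $x_k=1$, $y(k)$ is not stored, and some completion has a pointer different from $k$. The last requirement fails for at most one index. By (4), the number of wrong guesses is at most

$$(6j^2+3j+9)m+1\le19a^2m\le F/10 .$$

One state can therefore arise from at most $\sum_{e\le F/10}\binom Fe\le2^{F/2}$ of the assignments. There are at least $2^{F/2}\ge2^{N/600}$ states. ■

**Proof of Proposition 3.** Part (a) follows from Propositions 1 and 5. Part (b) follows from Propositions 1, 6 and 8, since $N=\Theta(n/\log n)$. ■

Recall that one language is *at least as succinct* as another if every sentence of the second has an equivalent sentence of polynomially bounded size in the first [1]. Taking $J=\{j\}$ and then $J=\{i\}$ gives the answer to our question.

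**Corollary 1.** For distinct finite $i$ and $j$, neither of ROBDD-$i$ and ROBDD-$j$ is at least as succinct as the other. This holds even if the simulating diagram may use any variable order.

## 4 The Operations of ROBDD-*i*

Following [1], a language satisfies **CD**, **∧BC** or **¬C** if it supports, respectively, conditioning on a consistent term, conjunction of two sentences, or negation, in polytime and with the result in the same language. Both ROBDD and ROBDD-$\infty$ satisfy **CD** [1, 3]. No level between them does.

**Proposition 9.** For $0<j<\infty$, ROBDD-$j$ satisfies none of **CD**, **∧BC** and **¬C**, even if the result may use any variable order.

**Proof.** Take $\varphi$ from Proposition 3 with $J=\{j\}$, and append a new variable $z$ to the natural order. We use $z$ to suppress implied literals, as in the proof of Proposition 9 of [3].

Since $0\notin J$, both $\varphi$ and $\neg\varphi$ have polynomially many subfunctions. A formula $\psi\vee z$, where $z$ does not occur in $\psi$, implies no literal unless $\psi$ is *false*. Hence $\varphi\vee z$ and $\neg\varphi\vee z$ have polynomial-size ROBDDs-$j$. However,

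$$(\varphi\vee z)\mid\neg z\ \Leftrightarrow\ \varphi,\qquad (\varphi\vee z)\wedge\neg z\ \Leftrightarrow\ \neg(\neg\varphi\vee z)\ \Leftrightarrow\ \varphi\wedge\neg z .$$

The formula $\varphi$ implies no literal. So step $0$ for $\varphi\wedge\neg z$ stores only $\neg z$, and this formula has the same states as $\varphi$. All three results thus need $2^{\Omega(n/\log n)}$ nodes under every order. ■

## 5 Transforming ROBDD into ROBDD-*i* by Reordering

The logarithmic loss between Propositions 2 and 3 is unavoidable. To prove this, we shuffle successive blocks at geometrically increasing scales, so that no two blocks have the same scale.

**Proposition 10.** Suppose $\varphi$ has $n$ variables and an ROBDD with $s$ nodes. Put $\lambda=\lceil\log(2ns)\rceil$, and assume $n\ge16\lambda$. Then there is one order under which the ROBDD-$i$ of $\varphi$ has size

$$2^{O(n/\log(n/\lambda))}$$

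for every $0\le i\le\infty$. The implied constant is absolute.

**Proof.** We may assume that $\varphi$ is satisfiable. Put $K=\lfloor\frac14\log(n/\lambda)\rfloor$ and $w_k=4^k\lambda$. Then $w_K\le\sqrt{n\lambda}\le n/K$. Let $N$ be the least multiple of $w_K$ with $N\ge n/K$, so that $N\le2n/K$.

Append irrelevant variables, and divide the given order into blocks $B_1,\dots,B_K$ of length $N$. Divide $B_k$ into *windows* of length $w_k$. Give each variable an independent uniform number in $[0,1)$. Keep the windows in place, and sort each window by these numbers.

Fix a cut $\tau\ge1$ whose last read variable lies in $B_k$, and condition on the numbers in $B_1,\dots,B_k$. Let $\mathcal G$ be the set of subfunctions at cuts up to $\tau$. At a window boundary, every subfunction is represented by a node of the given ROBDD. Any other member of $\mathcal G$ arises from one of these by assigning at most $w_k$ more variables. Hence

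$$|\mathcal G|+1\le(2n+1)s2^{w_k}+1\le2^{2w_k}.$$

A state at cut $\tau$ is determined by a member of $\mathcal G$, the stored variables of $B_k$, and the stored variables in each window of the later blocks. The first two items have at most $2^{3N}$ possibilities.

Consider a window $W$ of $B_l$, where $l>k$. Put $q=2^{l-k}$, so that $w_l=q^2w_k$. Divide $W$ into $q$ *cells*, where cell $c$ contains the variables whose numbers lie in $[(c-1)/q,c/q)$.

For a run up to cut $\tau$, consider the last step that stores a variable from one of the cells $c,\dots,q$. Let $I_c$ be the set of variables of $W$ on which the subfunction after that step implies a literal. Put $I_c=\varnothing$ if there is no such step, and put $I_{q+1}=\varnothing$. Implied literals on unread variables remain implied, so

$$I_1\supseteq I_2\supseteq\dots\supseteq I_{q+1}.$$

A variable of cell $c$ outside $I_c$ is not stored. A variable of cell $c$ inside $I_{c+1}$ is stored, because it was already implied when a variable after it was stored. So the stored part of $W$ is determined by the tuple $(I_1,\dots,I_q)$ and a subset of

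$$A=\bigcup_{c=1}^q\bigl((I_c\setminus I_{c+1})\cap\text{cell }c\bigr).$$

Each $I_c$ is empty or is determined by a member of $\mathcal G$. The tuple therefore belongs to a family of at most $2^{2w_kq}$ nested tuples, and this family depends neither on $i$ nor on the numbers in the later blocks. Let $Z_W$ be the sum of $2^{|A|}$ over this family. It bounds the number of possible stored parts of $W$.

For a fixed tuple, the variables of $W$ belong to $A$ independently, each with probability at most $1/q$. Thus

$$\mathbb E\,Z_W\le2^{2w_kq}(1+1/q)^{w_l}\le2^{4w_l/q}.$$

The quantities $Z_W$ are independent for different windows, and $B_l$ has $N/w_l$ windows. So the expected number of states at cut $\tau$, counted over all levels together, is at most

$$2^{3N}\prod_{l>k}2^{4N/2^{l-k}}\le2^{7N}.$$

Summing over the at most $2n$ cuts $\tau\ge1$, we find one order with at most $2n\,2^{7N}$ such states. Each level has one further state at cut $0$. Since $n/K\le N\le2n/K$, Proposition 1 gives the stated bound. ■

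In particular, if a family of formulas has ROBDDs of size $2^{o(n)}$, then suitable orders give size $2^{o(n)}$ at all levels. Combining Propositions 3 and 10 determines the worst case for polynomial-size ROBDDs.

**Corollary 2.** Fix $0<j<\infty$, and let $c$ be a sufficiently large constant depending on $j$. Among formulas over $n$ variables that have an ROBDD with at most $n^c$ nodes, the largest size of the ROBDD-$j$ under its best order is $2^{\Theta(n/\log n)}$.

## 6 Conclusions

The finite levels of ROBDD-$i$ are pairwise incomparable, and any finite set of them can be exactly the hard levels of a family of formulas. Each level strictly between $0$ and $\infty$ also loses polytime conditioning. Compared with a polynomial-size ROBDD, such a level can need $2^{\Theta(n)}$ nodes under the same order, and its worst case under the best order is $2^{\Theta(n/\log n)}$.

We have not optimized the constants in Proposition 3, and the set $V$ used there is obtained by a counting argument. We leave two questions open. For $0<i<j<\infty$, can a formula with a polynomial-size ROBDD-$i$ need $2^{\Omega(n)}$ nodes at level $j$ under every order? Could a different canonical rule for choosing the $i$ stored literals always simulate ROBDD in polynomial size?
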